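# Sharp dimension thresholds for inference in additive quantile models

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how fast the number $s$ of components of an additive quantile model may grow before its intercept ceases to be estimable at the parametric rate. The errors may be heavy-tailed and may depend on the covariates in an unknown way. If the components have smoothness $\beta$ and the error density has smoothness $\gamma\ge1$ near the quantile, the threshold is $s=n^{a^*}$, where
$$a^*=\frac{2\beta}{2\beta+1}-\frac1{1+\min(\gamma,2\beta)}.$$
Below it, a polynomial-time estimator is asymptotically normal. Above it, no estimator is uniformly root-$n$ consistent. For $\gamma<2\beta$ we also find the minimax rates, up to logarithms, for the intercept and for a single component. In linear quantile regression the threshold for one coefficient is $n^{\gamma/(1+\gamma)}$. The familiar barrier at $\sqrt n$ regressors is therefore real for Lipschitz error densities, and its exponent approaches one for smooth densities.

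**Keywords** Additive models · Bias reduction · Diverging dimension · Minimax rate · Quantile regression · Reproducing kernel Hilbert space

## 1 Introduction

We study inference in an additive quantile model whose number of components is a power of the sample size. Given independent copies $(x_i,y_i)$ of $(X,Y)$ and a level $\tau\in(0,1)$, the model is
$$y_i=q(x_i)+\epsilon_i,\qquad q(x)=\mu+\sum_{j=1}^s f_j(x_j),\qquad i=1,\dots,n, \tag{1}$$
where $\mathbb P(\epsilon_i\le0\mid x_i)=\tau$ and $\mathbb Ef_j(X_j)=0$. This is the model of Lv, He and Wang (2017), restricted to its active covariates. The intercept $\mu$ is the average conditional quantile of $Y$.

Lv, He and Wang let $s$ diverge and estimate $\mu$ separately, by the sample $\tau$-quantile of the responses. The analogous step is valid for means, but here it is inconsistent. If $q(X)$ is uniform on $[-1/2,1/2]$, the errors are small and $\tau=3/4$, the sample quantile is near $1/4$ although $\mu=0$. We ask when anything can replace this step.

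For means, with known covariate marginals, there is no difficulty. Adding the average residual on fresh data to a pilot intercept gives an unbiased, root-$n$ consistent estimator. For quantiles, we show that the answer depends jointly on the smoothness of the signal and of the noise.

Since Koenker and Bassett (1978), quantile regression with $d\to\infty$ regressors has been studied by Welsh (1989), He and Shao (2000), Belloni et al. (2019) and He et al. (2023), among others. Their normal approximations require at least $d^2=o(n)$, because a Newton step from an estimator with error $\sqrt{d/n}$ leaves a remainder of order $d/n$. Mammen (1989) allowed larger $d$ for smooth scores and identically distributed errors. Lin et al. (2024) reached $d^{3/2}=o(n)$ for smooth estimating equations with the jackknife.

For additive quantile models, Kato (2011) and Lv et al. (2018) obtained rates for the whole function. Horowitz and Lee (2005) and Lee et al. (2010) estimated one component at its univariate rate when $s$ is fixed. Gregory et al. (2021) obtained such an oracle property for high-dimensional mean regression. To our knowledge, the largest dimension permitting these conclusions for heteroscedastic quantile regression has not been determined.

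Put
$$r=n^{-\beta/(2\beta+1)},\qquad \delta=\sqrt s\,r,$$
the usual rates for one component and for all of $q$. For $1\le\gamma<2\beta$, we prove that the minimax rates for $\mu$ and $f_1$ are, up to logarithms,
$$n^{-1/2}+\delta^{1+\gamma}\qquad\text{and}\qquad r+\delta^{1+\gamma}.$$
Our estimator removes bias to every order that the error density permits. It never estimates the conditional density consistently, which would be impossible since that density is arbitrary as a function of $x$. A second lower bound shows that this arbitrariness stops the root-$n$ threshold from improving beyond $\gamma=2\beta$.

The closest rates are those for known smooth functionals of a high-dimensional parameter (Koltchinskii 2022), which have the same form. Here the nonlinearity is itself unknown and changes with $x$. We borrow several devices:

- Products of independent estimators inside a Taylor expansion go back to Ibragimov et al. (1987); see also Koltchinskii and Li (2023).
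- Higher-order corrections, and lower bounds from correlated nuisance functions, are due to Robins et al. (2008, 2009).
- Smoothing the quantile score follows Horowitz (1998).
- The stochastic Neumann series for an inverse Hessian is used by Agarwal et al. (2017).
- Our first lower bound uses a periodic signal of the kind studied by Bruna et al. (2021).

Sections 2 and 3 construct the estimator. Section 4 states the results and Section 5 evaluates them in two examples. The main proofs are in the Appendix.

## 2 Proposed approach

### 2.1 Preliminaries

We treat two settings together. In the *additive setting*, $X\in[0,1]^s$ and $0<\beta<\infty$. In the *linear setting*, $q$ is affine, and we write $\beta=\infty$, so that $r=n^{-1/2}$. The construction uses a value $0<\gamma<2\beta$.

In the additive setting, let $\pi_J$ be the orthogonal projection of $L^2[0,1]$ onto the functions that are polynomials of degree less than $\beta$ on each of $J$ equal cells. Let $J_0$ be the smallest power of two not below $n^{1/(2\beta+1)}$, and put
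$$J_l=2^lJ_0,\qquad L=\lceil(\gamma/\beta)\log_2(1/\delta)\rceil .$$
Let $V_l$ consist of the additive functions whose components lie in the range of $\pi_{J_l}$. With the inner product of $L^2([0,1]^s)$, it is a reproducing kernel Hilbert space. Denote its kernel by $K_l$ and the orthogonal projection onto it by $\Pi_l$. We write additive functions as $u=u_\varnothing+\sum_ju_j$, with $u_\varnothing$ constant and $\int u_j=0$.

In the linear setting, take $L=0$ and $J_0=1$. Let $V_0$ be the affine functions with the Euclidean inner product of their coefficients. Then $K_0(x,x')=1+x^Tx'$, and $\Pi_0$ is the identity.

In both settings write $V=V_L$ and $K=K_L$, and let $\|\cdot\|$ be the norm of the inner product. Define
$$M_lw=\mathbb E[K_l(\cdot,X)w(X)],\qquad M=M_L.$$
Bias is measured in a second norm. In the additive setting it is
$$\|w\|_*=\max_j\sup_{x_j}\Big(\int w(x)^2\,dx_{-j}\Big)^{1/2},$$
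and in the linear setting it is $\|w\|_*=(\mathbb Ew(X)^2)^{1/2}$. The tuning parameters are
$$\Lambda=\log n,\qquad m=\lfloor n/\Lambda^3\rfloor,\qquad N=\lceil\Lambda^2\rceil,\qquad b_l=2^{l/2}\delta\Lambda^5,\qquad \eta=\kappa^{-2},$$
where $\kappa\ge2$ is the constant in the assumptions of Section 4.

### 2.2 A multilinear quantile score

Let $\tilde q$ be a pilot estimator and $R=Y-\tilde q(X)$. Put $k=\lceil\gamma\rceil$. Choose a smooth function $W$ supported in $(-1,1)$, with integral one and vanishing moments of orders $1,\dots,k$. Define
$$S_b(t_1,\dots,t_k)=\int_{-\infty}^{-R/b}W(u)\,du-\tau+\sum_{j=1}^k\frac{W^{(j-1)}(-R/b)}{j!\,b^j}\,t_1\cdots t_j .$$
On the diagonal, this is the Taylor polynomial of a smoothed version of $t\mapsto1\{R\le t\}-\tau$. It is affine in each argument. Substituting independent random arguments therefore has the same effect, in expectation, as substituting their means.

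For $\mathbf U=(U^1,\dots,U^k)\in V^k$, set
$$\Psi(\mathbf U)=S_{b_0}\big(\Pi_0\mathbf U(X)\big)+\sum_{l=1}^L\Big\{S_{b_l}\big(\Pi_l\mathbf U(X)\big)-S_{b_l}\big(\Pi_{l-1}\mathbf U(X)\big)\Big\}, \tag{2}$$
where the projections act on each entry. The bandwidth $b_l$ exceeds the estimation noise at resolution $l$, which controls the variance. The signal at that resolution has size $2^{-l\beta}\delta$, so its smoothing error is of order $b_l^\gamma2^{-l\beta}\delta$. These errors decrease geometrically when $\gamma<2\beta$.

## 3 Computing algorithm

Each occurrence of $\mathbb P_m$ denotes an average over a fresh batch of $m$ observations. Define random self-adjoint operators on $V$ by
$$\hat Hv=\mathbb P_m\Big[K(\cdot,X)\,v(X)\,\frac{1\{|R|\le b_L\}}{2b_L}\Big],\qquad \hat T=I-\eta\hat H.$$
From independent copies of $\hat T$, form
$$\hat A=\eta\sum_{t=0}^{N-1}\hat T_1\cdots\hat T_t .$$

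In the additive setting, let $\mathcal C$ be the convex set of $u\in V_0$ with $\|u_j-\pi_Ju_j\|_\infty\le C_\beta J^{-\beta}$ for all $j$ and all $J=1,2,4,\dots,J_0$. Here $C_\beta$ is large enough that $\Pi_0q\in\mathcal C$ whenever the $f_j$ have Hölder norm at most one. In the linear setting, let $\mathcal C=V_0$. Finally, let $i_*$ be the smallest integer with
$$i_*\min(\gamma,1)\{1-\gamma/(2\beta)\}>\gamma.$$

**Algorithm**

1. Minimize $\mathbb P_m\rho_\tau(Y-u(X))$ over $u\in\mathcal C$, where $\rho_\tau(t)=t(\tau-1\{t\le0\})$.
2. Repeat $N$ times the update
$$u\leftarrow u-\eta\,\mathbb P_m\big[K_0(\cdot,X)(1\{Y\le u(X)\}-\tau)\big].$$
The result is the pilot $\tilde q$.
3. Set $U_0=0$. To generate $U_{i+1}$, first generate $k$ copies $\mathbf U=(U^1,\dots,U^k)$ of $U_i$ from disjoint data, using the same pilot. Then, with a fresh $\hat A$, put
$$Z=\mathbb P_m[K(\cdot,X)\Psi(\mathbf U)],\qquad U_{i+1}=U^1-\hat AZ .$$
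4. Return $\hat q=\tilde q+U_{i_*}$. The very last $Z$ is computed from all remaining observations.

Only $O(\Lambda^2)$ batches precede the last one, so its size is $n(1-o(1))$. We denote its average by $\mathbb P^*$. Step 1 is a finite-dimensional convex program, and the other steps take $ns$ operations up to logarithmic factors. We take $\hat\mu=\langle1,\hat q\rangle$, and $\hat f_j$ is the $j$th component of $\Pi_0\hat q$.

**Proposition 1** (Exact mean recursion) *Condition on $\tilde q$. Put $\bar U_i=\mathbb EU_i$, $H=\mathbb E\hat H$, $T=I-\eta H$, $A=\mathbb E\hat A$ and $\bar\Psi(u)(x)=\mathbb E[\Psi(u,\dots,u)\mid X=x]$. Then*
$$AH=HA=I-T^N,\qquad \bar U_{i+1}=\bar U_i-AM\bar\Psi(\bar U_i).$$

*Proof* Independence gives $A=\eta\sum_{t<N}T^t$, and hence the first identity. The score (2) is affine in each $U^j$, and these functions are independent of each other and of the new batch. Therefore $\mathbb EZ=M\bar\Psi(\bar U_i)$. Finally, $\hat A$ is independent of $Z$. □

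Thus the mean of the iterate follows a noiseless Newton iteration. It can become much more accurate than the iterate itself.

## 4 Statistical theory

The Hölder norm $\|\cdot\|_{C^\beta}$ bounds the derivatives of order up to $\lceil\beta\rceil-1$, and the Hölder constant of the last one with exponent $\beta-\lceil\beta\rceil+1$.

**Assumption A1** One of the following holds.

(a) *Additive setting.* The marginals of $X$ are uniform on $[0,1]$, its unknown joint density $g$ lies in $[1/\kappa,\kappa]$, and $\|f_j\|_{C^\beta}\le1$ for all $j$.

(b) *Linear setting.* The function $q$ is affine, $\mathbb EX=0$ and $|X|^2\le\kappa s$. Every unit vector $v\in V$ satisfies $1/\kappa\le\mathbb Ev(X)^2\le\kappa$ and $\mathbb P(|v(X)|>t)\le2e^{-t/\kappa}$ for $t>0$.

**Assumption A2** For every $x$, the error distribution function satisfies $F(0\mid x)=\tau$. On $[-1,1]$ it has a derivative $h(\cdot\mid x)\ge1/\kappa$ with $\|h(\cdot\mid x)\|_{C^\gamma}\le\kappa$.

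Assumption A2 requires no moments, no symmetry and no regularity in $x$. Throughout,
$$s=\lfloor n^a\rfloor,\qquad 0<a<\frac{2\beta}{2\beta+1},$$
so that $\delta$ tends to zero polynomially. Positive constants $C,c$ depend only on $\tau,\beta,\gamma,\kappa,a$. All statements hold for large $n$, uniformly over the model.

**Theorem 1** *Assume A1 and A2 with $0<\gamma<2\beta$. With probability tending to one, the pilot is such that, conditionally on it,*
$$\|\mathbb E\hat q-q\|_*\le C(\delta\Lambda^5)^{1+\gamma}, \tag{3}$$
*and for every $v\in V$,*
$$\langle v,\hat q-\mathbb E\hat q\rangle=\mathbb P^*\big[(Av)(X)\,(\tau-1\{\epsilon\le0\})\big]+\xi_v,\qquad \mathbb E\xi_v^2\le n^{-1-c}\|v\|^2 . \tag{4}$$
*The operator $A$ has norm at most $C$ for both $\|\cdot\|$ and $\|\cdot\|_*$.*

**Corollary 1** *Suppose in addition that $a<2\beta/(2\beta+1)-1/(1+\gamma)$. Let $\hat\sigma^2=\tau(1-\tau)\mathbb P^*[(\hat A^*1)^2]$, where $\hat A^*$ is the adjoint of the last $\hat A$. Then*
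$$\sqrt n\,(\hat\mu-\mu)/\hat\sigma\ \Rightarrow\ N(0,1),$$
*and $\hat\sigma$ is bounded in probability. In the linear setting the same holds for every unit contrast $\langle v,q\rangle$, with $v$ in place of $1$.*

Let $\mathcal R_n(\mu)$ be the infimum of those $t$ for which some estimator has error at most $t$ with probability at least $3/4$ throughout the model. Define $\mathcal R_n(f_1)$ likewise, using the $L^2$ error. In the next two theorems, $\kappa$ exceeds a constant depending only on $\tau$ and $\gamma$.

**Theorem 2** *If $1\le\gamma<2\beta$, then*
$$c\{n^{-1/2}+(\delta\Lambda^{-3})^{1+\gamma}\}\le\mathcal R_n(\mu)\le C\{n^{-1/2}+(\delta\Lambda^5)^{1+\gamma}\},$$
$$c\{r+(\delta\Lambda^{-3})^{1+\gamma}\}\le\mathcal R_n(f_1)\le C\{r+(\delta\Lambda^5)^{1+\gamma}\}.$$
*The lower bounds hold for independent uniform covariates. The one for $\mu$ holds even when the errors are independent of the covariates.*

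**Theorem 3** *Let $\gamma\ge1$, $0<\beta\le\infty$ and*
$$a^*=\frac{2\beta}{2\beta+1}-\frac1{1+\min(\gamma,2\beta)} .$$
*If $a<a^*$, then $\mathcal R_n(\mu)\asymp n^{-1/2}$, and asymptotically exact confidence intervals of length $O_P(n^{-1/2})$ are computable in polynomial time. If $a>a^*$, then $\mathcal R_n(\mu)\ge n^{-1/2+c}$.*

The two terms in the minimum reflect different obstructions. First, a ripple in the error density with wavelength slightly below $\delta$ moves the quantile by about $\delta^{1+\gamma}$. It cannot be detected, because its phase at $x$ depends on $q(x)$. Second, the height of the error density can correlate with a part of $q$ that has more than $n$ degrees of freedom. This obstruction persists when the density is constant near the quantile.

## 5 Examples

Table 1 evaluates the thresholds for linear functions and for $\beta=2$, the smoothness used for cubic smoothing splines. By Theorem 2, a component retains its univariate rate up to the exponent $\frac{2\beta}{2\beta+1}\cdot\frac\gamma{1+\gamma}$ when $\gamma<2\beta$.

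**Table 1** Critical exponent $a$, where $s=n^a$

| Target and rate | $\gamma=1$ | $\gamma=2$ | $\gamma=3$ | $\gamma\ge4$ |
|---|---|---|---|---|
| Linear coefficient, $n^{-1/2}$ | $1/2$ | $2/3$ | $3/4$ | $\gamma/(1+\gamma)$ |
| Intercept for $\beta=2$, $n^{-1/2}$ | $3/10$ | $7/15$ | $11/20$ | $3/5$ |
| Component for $\beta=2$, $n^{-2/5}$ | $2/5$ | $8/15$ | $3/5$ | at least $16/25$ |

The first column is the limit of any argument that leaves a quadratic remainder. Normal mixtures and Student errors, with any measurable scale function bounded above and away from zero, satisfy A2 for every $\gamma$. For these errors, linear coefficients admit root-$n$ confidence intervals with $n^a$ regressors for every $a<1$. By (4), the asymptotic variance is the classical sandwich variance.

## 6 Conclusion

The intercept of an additive quantile model has a sharp dimension threshold, which multilinear scores attain in polynomial time. The lower bounds also apply when the active covariates are unknown. The upper bounds assume that they are known or have been correctly selected on separate data.

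Several questions remain. We have not determined the exact rate above the threshold when $\gamma>2\beta$, or matching lower bounds for $\gamma<1$. The procedure uses $\beta$, $\gamma$ and $\kappa$. Its sample splitting serves the asymptotic analysis, and we make no claim about its performance in small samples.

## Appendix: Main proofs

A quantity is *negligible* if it is $O(n^{-B})$ for every fixed $B$. A set is negligible if its indicator has negligible $\|\cdot\|_*$ norm. Since $K_l(x,x)\le CsJ_l$, the tuning parameters satisfy
$$K_l(x,x)/m\le b_l^2,\qquad n^{-1/2}\le b_0\le b_L\le C\delta^{1-\gamma/(2\beta)}\Lambda^5\le n^{-c}. \tag{5}$$
In particular, $\|v\|_\infty\le n\|v\|$ on $V$. The conditional moments used below are bounded by fixed powers of $n$, so negligible sets contribute negligibly to them.

**Lemma 1** *Under A1, the following hold for $0\le l\le L$.*

(a) *We have $\|\Pi_lu\|_*\le C\|u\|_*$, $\|M_lw\|_*\le C\|w\|_*$ and $\|M_lw\|^2\le C\mathbb Ew(X)^2$. Moreover, $\|q-\Pi_lq\|_*$ is at most $C2^{-l\beta}\delta$ in the additive setting and zero in the linear setting.*

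(b) *For additive $u$ (affine $u$ in the linear setting), $\|1\{|u|>t\|u\|_*\}\|_*\le Ce^{-ct}$.*

(c) *A product of $t$ operators on $V_l$ of the form $T_\omega u=u-\eta M_l(\omega u)$, with possibly different functions $1/\kappa\le\omega\le\kappa$, has norm at most $\varrho^t$ for $\|\cdot\|$ and at most $C\varrho^t$ for $\|\cdot\|_*$. Here $\varrho<1$ is a constant.*

*Proof* In the linear setting, the two norms are equivalent on $V$, and $T_\omega$ is self-adjoint with spectrum in $[0,1-\kappa^{-4}]$. The claims then follow from A1(b).

In the additive setting, orthogonality gives $\|u\|_*\asymp\|u\|+\max_j\|u_j\|_\infty$ for additive $u$. The $j$th component of $\Pi_lw$ is $\pi_{J_l}(\int w\,dx_{-j})-\int w$, and $\pi_J$ is bounded in the supremum norm. Also $M_lw=\Pi_l(gw)$ and $\|f_j-\pi_Jf_j\|_\infty\le CJ^{-\beta}$. This proves (a). Part (b) is Bernstein's inequality under Lebesgue measure, with one coordinate fixed.

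For (c), write $T_\omega u=\Pi_l\{(1-\eta g\omega)u\}$, where $0\le1-\eta g\omega\le\varrho_0:=1-\kappa^{-4}$. Thus $\|T_\omega u\|\le\varrho_0\|u\|$.

Let $Q$ be a slab on which some $x_j$ lies in one cell, and let $\|\cdot\|_Q$ be the normalized $L^2$ norm on $Q$. Let $P_Q$ project onto the polynomials in $x_j$ of degree less than $\beta$, supported on $Q$. These belong to $V_l$, so $P_Q\Pi_l=P_Q$. For $u\in V_l$ we have $P_Qu=(u_\varnothing+u_j)1_Q$ and $\|u\|_Q\le\|P_Qu\|_Q+\|u\|$. Hence $\nu(u)=\max_Q\|P_Qu\|_Q$ satisfies
$$\nu(T_\omega u)\le\varrho_0\{\nu(u)+\|u\|\}.$$
After $t$ factors, $\nu$ is at most $\varrho_0^t\{\nu(u)+t\|u\|\}$. Since $\|u\|_*\asymp\nu(u)+\|u\|$ on $V_l$, any $\varrho\in(\varrho_0,1)$ works. □

**Lemma 2** *With probability tending to one, $\|\tilde q-q\|_*\le\delta\Lambda^3$.*

*Proof* Put $q_0=\Pi_0q$. If $u\in\mathcal C$ and $\|u-q_0\|\le\sqrt\delta$, then $\|u-q\|_*\le n^{-c}$. In the additive setting, this follows from
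$$\|(u-q_0)_j\|_\infty\le C(\sqrt{J\delta}+J^{-\beta})$$
with dyadic $J\asymp\min(J_0,\delta^{-1/2})$.

The excess check risk is $\mathbb E\int_0^{(u-q)(X)}\{F(t\mid X)-\tau\}\,dt$. For such $u$, A2 and Lemma 1(b) show that it is comparable to $\|u-q\|^2$, up to a negligible term. So on the sphere $\|u-q_0\|=\sqrt\delta$ in $\mathcal C$, the risk exceeds that of $q_0$ by at least $c\delta$.

By symmetrization and contraction, the expected uniform deviation of the empirical risk differences on this sphere is at most $C\sqrt\delta\sqrt{sJ_0/m}=o(\delta)$. Convexity places the minimizer in Step 1 inside the sphere with probability tending to one.

While $\|u-q\|_*\le n^{-c/2}$, we can write $F(u-q\mid x)-\tau=\omega(u-q)$ off a negligible set, with $1/\kappa\le\omega\le\kappa$. An update in Step 2 therefore maps $d=u-q_0$ to $T_\omega d+\zeta+e$. Here $\|e\|_*\le C\delta$, and $\zeta$ is the centered sampling error.

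We have $\mathbb E\|\zeta\|^2\le CsJ_0/m$. In the additive setting, the coefficients of $\zeta_\varnothing+\zeta_j$ in a cellwise orthonormal basis are averages of terms with variance at most $C$ and size at most $C\sqrt{J_0}$. By Bernstein's inequality, their expected maximum is at most $C\sqrt{\Lambda/m}$. Thus $\mathbb E\|\zeta\|_*\le C\delta\Lambda^2$.

Lemma 1(c) now gives
$$\|d_t\|_*\le C\Big(\varrho^tn^{-c}+\delta+\sum_{i\le t}\varrho^{t-i}\|\zeta_i\|_*\Big).$$
By Markov's inequality, with probability tending to one, $\sum_{i\le N}\|\zeta_i\|_*\le\delta\Lambda^5$ and the weighted sum at $t=N$ is at most $\delta\Lambda^{5/2}$. For small enough $c$, the first bound keeps all iterates in the required neighborhood. The second proves the lemma. □

Until the end of the proof of Corollary 1, we condition on such a pilot. Write $\Delta=q-\tilde q$ and $\vartheta=b_L^{\min(\gamma,1)}$. Suppressing $x$, define
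$$G(t)=F(t-\Delta\mid x)-\tau,\qquad \bar h=\frac{\mathbb P(|R|\le b_L\mid x)}{2b_L},$$
$$P_l(t)=\sum_{j=0}^kc_{jl}t^j=\mathbb E[S_{b_l}(t,\dots,t)\mid X=x].$$
Then $G(\Delta)=0$ and $Hv=M(\bar hv)$.

**Lemma 3** *If $|\Delta(x)|\le b_0$ and $|t|\le b_0$, then $|c_{jl}|\le C$ and*
$$|P_0(t)-G(t)|\le Cb_0^{1+\gamma},\qquad |P_l'(t)-G'(t)|\le Cb_l^\gamma,\qquad |G'(t)-\bar h|\le C\vartheta .$$

*Proof* Let $Q$ be the Taylor polynomial of $G$ of degree $k$ at zero. By A2, $|G-Q|(t)\le C|t|^{1+\gamma}$ and $|G'-Q'|(t)\le C|t|^\gamma$ near zero. With $W_b=W(\cdot/b)/b$, we have $j!\,c_{jl}=(W_{b_l}*G)^{(j)}(0)$ and $W_b*Q=Q$. So $c_{jl}$ differs from the $j$th coefficient of $Q$ by at most $Cb_l^{1+\gamma-j}$. This proves all but the last bound, which holds because $\bar h$ is the average of $G'$ over $[-b_L,b_L]$. □

**Lemma 4** *In both operator norms, $A$ is bounded by $C$ and $T^N$ is negligible. For fixed $v,z\in V$,*
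$$\mathbb E\|\hat A^*v-Av\|^2\le Cb_L\|v\|^2,\qquad \mathbb E\langle\hat A^*v-Av,z\rangle^2\le\frac{C\Lambda^4}{mb_L}\|v\|^2\|z\|_*^2 .$$

*Proof* Off a negligible set, $1/\kappa\le\bar h\le\kappa$. Hence $T$ is a negligible perturbation of an operator in Lemma 1(c), and its powers obey the same bounds after slightly increasing $\varrho$. This proves the first assertion.

Put $E_t=\hat T_t-T$. By (5) and Lemma 1(b),
$$\mathbb E\|E_tv\|^2\le Cb_L\|v\|^2,\qquad \mathbb E\langle E_tv,z\rangle^2\le\frac{\mathbb E[\bar h\,v^2z^2]}{2mb_L}\le\frac{C\Lambda^4}{mb_L}\|v\|^2\|z\|_*^2 .$$
In particular, $\mathbb E\|\hat T_tv\|^2\le\varrho^2\|v\|^2$ after another slight increase of $\varrho$. Apply these bounds conditionally to each term of
$$\hat T_t\cdots\hat T_1v-T^tv=\sum_{i=1}^tT^{t-i}E_i\hat T_{i-1}\cdots\hat T_1v .$$
Minkowski's inequality and $\sum_tt\varrho^{t-1}<\infty$ complete the proof. □

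*Proof of Theorem 1* We show by induction that
$$\|\bar U_i-\Delta\|_*\le\delta\Lambda^3,\qquad \operatorname{Var}\langle v,U_i\rangle\le C\|v\|^2/m\quad(v\in V). \tag{6}$$
Both bounds hold for $U_0=0$. Assume them for $i$, and write $u=\bar U_i$. By Lemma 1, the set $\Omega$ on which $|\Delta|\le b_0$ and $|\Pi_lu|\le b_0$ for all $l$ has a negligible complement.

*The mean.* Expand $G(u)$ in the same telescoping sum as (2). On $\Omega$, Lemma 3 gives
$$|\bar\Psi(u)-\bar h(u-\Delta)|\le Cb_0^{1+\gamma}+C\sum_{l=1}^Lb_l^\gamma|(\Pi_l-\Pi_{l-1})u|+C\vartheta|u-\Delta| .$$
Since $\tilde q\in V_0$, we have $\Delta-\Pi_l\Delta=q-\Pi_lq$. Lemma 1(a) therefore yields
$$\|(\Pi_l-\Pi_{l-1})u\|_*\le C\|u-\Delta\|_*+C2^{-l\beta}\delta,\qquad \|\Delta-\Pi_L\Delta\|_*\le C\delta^{1+\gamma}.$$
Because $\gamma<2\beta$, we have $\sum_{l\ge1}b_l^\gamma2^{-l\beta}\le Cb_0^\gamma$. Hence
$$\|\bar\Psi(u)-\bar h(u-\Pi_L\Delta)\|_*\le Cb_0^{1+\gamma}+C\vartheta\|u-\Delta\|_* . \tag{7}$$
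Proposition 1 and Lemma 4 now give
$$\|\bar U_{i+1}-\Delta\|_*\le Cb_0^{1+\gamma}+C\vartheta\|\bar U_i-\Delta\|_* .$$
This preserves the first bound in (6). By (5) and the choice of $i_*$, we have $\vartheta^{i_*}\le\delta^\gamma$, so it also proves (3).

*The fluctuation.* Since $\Pi_lU_i(x)=\langle K_l(\cdot,x),U_i\rangle$, (5) and (6) imply
$$\mathbb E\{\Pi_lU_i(x)\}^2\le Cb_l^2\qquad(x\in\Omega). \tag{8}$$
Let $\psi=1\{\epsilon\le0\}-\tau$ and $x\in\Omega$. The constant term of $S_{b_0}$ is bounded, and it differs from $\psi$ only when $|\epsilon|\le2b_0$. The other constant terms in (2) cancel. Each remaining term with bandwidth $b_l$ vanishes unless $|R|\le b_l$. By independence and (8), its conditional second moment is at most $Cb_l$. Minkowski's inequality gives
$$\mathbb E[(\Psi(\mathbf U)-\psi)^2\mid X=x]\le Cb_L\qquad(x\in\Omega). \tag{9}$$

Fix $w\in V$ and consider
$$B=\mathbb E[w(X)\Psi(\mathbf U)\mid\mathbf U]-\langle Hw,U^1\rangle .$$
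It is affine in each $U^t$, with a coefficient $v_t\in V$ that depends on the other copies. By the Efron–Stein inequality and (6),
$$\operatorname{Var}B\le Cm^{-1}\sum_t\mathbb E\|v_t\|^2.$$
With $\Pi_{-1}=0$, the terms of degree one contribute
$$\sum_{l=0}^L(\Pi_l-\Pi_{l-1})M\{w(c_{1l}-\bar h)\}$$
to $v_1$. By Lemma 3, this has norm at most $C(L+1)\vartheta\|w\|$.

A term of degree $j\ge2$ with bandwidth $b_l$ contributes $\pm\Pi_{l'}M(wc_{jl}\Gamma)$. Here $l'\in\{l-1,l\}$, and $\Gamma$ is a product of $j-1$ independent copies of $\Pi_{l'}U_i$. By (8), its expected squared norm is at most $Cb_l^2\|w\|^2$. Hence $\operatorname{Var}B\le n^{-1-c}\|w\|^2$. Together with (9), this gives
$$\langle w,Z-\mathbb EZ\rangle=\mathbb P_m(w\psi)+\langle Hw,U^1-u\rangle+O_{L^2}(n^{-1/2-c}\|w\|). \tag{10}$$
In particular, $\operatorname{Var}\langle w,Z\rangle\le C\|w\|^2/m$.

Now take $w=Av$ and $\hat w=\hat A^*v$. Then
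$$\langle v,\hat AZ-A\mathbb EZ\rangle=\langle w,Z-\mathbb EZ\rangle+\langle\hat w-w,Z-\mathbb EZ\rangle+\langle\hat w-w,\mathbb EZ\rangle .$$
By independence and Lemma 4, the second term has second moment at most $Cb_L\|v\|^2/m$. By (7), $\|\mathbb EZ\|_*\le C\delta\Lambda^3$. The third term therefore has second moment at most $C\delta\Lambda^5\|v\|^2/m$.

Finally, $Hw=v-T^Nv$. The term involving $U^1$ in (10) thus cancels the one in the update, up to a negligible error, and
$$\langle v,U_{i+1}-\bar U_{i+1}\rangle=-\mathbb P_m(w\psi)+O_{L^2}(n^{-1/2-c}\|v\|).$$
This proves the second bound in (6). Enlarging the batch used for $Z$ only improves these estimates, so the last step gives (4). □

*Proof of Corollary 1* The condition on $a$ makes the bias (3) equal to $o(n^{-1/2})$. In the stated cases $\|v\|=1$ and $\|v\|_*\le C$, so $w=Av$ satisfies $\|w\|_*\le C$. By Lemma 1(b), $w(X)$ has bounded fourth moment. Since $Hw=v-T^Nv$, also $\mathbb Ew(X)^2\ge c$. Lyapunov's theorem applies to (4), with variance $\tau(1-\tau)\mathbb Ew(X)^2$. Lemma 4 and the law of large numbers show that $\hat\sigma^2$ estimates this variance consistently. □

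For the lower bounds, let $X$ be uniform on $[0,1]^s$. Fix a smooth $\varphi$ supported in $(0,1)$, odd about $1/2$, with $\int\varphi^2=1$. The functions
$$\phi_{jt}(x)=\sqrt J\,\varphi(Jx_j-t+1),\qquad 1\le t\le J,$$
are centered and orthonormal. In the linear setting, use $J=1$ and $\varphi(x)=\sqrt3(2x-1)$ instead, and regard the $\varphi(X_j)$ as the covariates.

*Proof of Theorem 2* The upper bound for $\mu$ is Theorem 1 with $v=1$. For $f_1$, apply (4) to an orthonormal basis of the first component space of $V_0$. The total variance is at most $CJ_0/n\le Cr^2$, and the approximation error is at most $Cr$. The lower bounds $cn^{-1/2}$ and $cr$ are the classical ones for Gaussian location and univariate regression (Tsybakov 2009, Chapter 2). It remains to prove the lower bound involving $\delta$.

*The prior.* Let $J=\lfloor(n/\Lambda^4)^{1/(2\beta+1)}\rfloor$, $D=(s-1)J$ and
$$\lambda=\Lambda^{-1}\sqrt{D/n}\ge c\delta\Lambda^{-3}.$$
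Put $q_\theta=\sum_{j\ge2,t}\theta_{jt}\phi_{jt}$, with $\theta\sim N(0,I_D/(2n))$. With probability tending to one, $\max|\theta_{jt}|\le\Lambda/\sqrt n$. In the additive setting, every component then has Hölder norm at most $CJ^{\beta+1/2}\Lambda/\sqrt n\le1$.

*The errors.* Let $p_0$ be the density of the sum of independent $N(z_0,1)$ and uniform $[-\pi\lambda,\pi\lambda]$ variables. Choose $z_0$ so that its $\tau$-quantile is zero. For $|\alpha|\le1$, put
$$p_\alpha(t)=p_0(t)\{1+\alpha\sin(t/\lambda)\}.$$
This is the density of the following variable. Draw a phase in $\mathbb R/2\pi\lambda\mathbb Z$ with density proportional to $1+\alpha\sin(\cdot/\lambda)$, and return its representative nearest to an independent $N(z_0,1)$ variable.

For $|d|\le\lambda$, two integrations by parts give
$$\int_{-\infty}^dp_0(t)\sin(t/\lambda)\,dt=-\lambda p_0(d)\cos(d/\lambda)+O(\lambda^2).$$
So for each $|d|\le\lambda^{1+\gamma}$ there is an $\alpha(d)=O(\lambda^\gamma)$ such that $p_{\alpha(d)}$ has $\tau$-quantile $d$. After recentering at $d$, it satisfies A2.

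Under $H_0$, let $Y-q_\theta(X)$ have density $p_0$. Under $H_1$, let it have density $p_{\alpha(d(X_1))}$, so that the quantile function is $q_\theta+d$. Taking $d\equiv\lambda^{1+\gamma}$ separates the intercepts, with errors independent of $X$. Taking $d(x_1)=\lambda^{1+\gamma}(2x_1-1)$ separates the first components. By Le Cam's method, it suffices to show that the total variation distance between the two mixtures tends to zero.

*A more informative experiment.* Let $\Phi$ be the $n\times D$ matrix of basis values. Its rows are isotropic, with squared norms at most $CD\le n^{1-c}$. The matrix Chernoff inequality (Tropp 2012) gives
$$\mathbb P(\|\Phi^T\Phi\|>2n)\le D(e/4)^{n/(CD)}\to0.$$
Suppose we observe the $x_i$, the phases $y_i\bmod2\pi\lambda$, and $\theta^\circ=\theta+N(0,I_D/(2n))$. When $\|\Phi^T\Phi\|\le2n$, we can generate
$$\Phi\theta^\circ+z_0\mathbf 1+N\big(0,I_n-\Phi\Phi^T/(2n)\big).$$
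Given $\theta$ and the covariates, this vector is $N(\Phi\theta+z_0\mathbf 1,I_n)$ and is independent of the phases. Choosing the nearest representatives of the phases reproduces the original sample under either hypothesis. It therefore suffices to treat the new experiment.

*The second moment.* The law of $\theta^\circ$ is the same under both hypotheses, and under $H_0$ the phases are uniform. Let $\theta,\theta'$ be independent draws given $\theta^\circ$. Then $\theta-\theta'=\zeta/\sqrt{2n}$, with $\zeta$ standard normal. The conditional chi-squared divergence satisfies
$$1+\chi^2=\mathbb E_\zeta\Big(1+\tfrac12\mathbb E_X\big[\alpha(d(X_1))^2\cos\{q_{\theta-\theta'}(X)/\lambda\}\big]\Big)^n .$$
Put $\nu=\sqrt{J/(2n)}/\lambda=\Lambda/\sqrt{2(s-1)}$, which tends to zero, and $\hat\varphi(u)=\int_0^1e^{iu\varphi(x)}dx$. For small $u$, $|\hat\varphi(u)|\le1-u^2/4$. Independence of the covariates gives
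$$\big|\mathbb E_X\cos\{q_{\theta-\theta'}(X)/\lambda\}\big|\le\prod_{j\ge2}\frac1J\sum_t|\hat\varphi(\nu\zeta_{jt})|\le\exp\Big(-\frac{\nu^2D'}{4J}\Big),$$
where $D'$ counts the indices with $1\le|\zeta_{jt}|\le2$.

Except with probability $e^{-cD}$, we have $D'\ge D/5$, and the last bound is at most $e^{-\Lambda^2/40}$. Since $X_1$ is independent of $q_{\theta-\theta'}(X)$,
$$1+\chi^2\le\exp(ne^{-\Lambda^2/40})+\exp(Cn\lambda^{2\gamma}-cD).$$
As $\gamma\ge1$, we have $n\lambda^{2\gamma}\le D/\Lambda^2$. Hence $\chi^2\to0$. □

*Proof of Theorem 3* If $a<a^*$, apply Corollary 1 with a smoothness index below, and sufficiently close to, $\min(\gamma,2\beta)$. If $a>a^*$ and $\gamma<2\beta$, apply Theorem 2. It remains to prove the lower bound when $\beta<\infty$ and $a>(2\beta-1)/(2\beta+1)$.

*The hypotheses.* For a small $\varepsilon>0$, put $J=\lceil n^{1+4\varepsilon}/s\rceil$, $D=sJ$ and $\sigma=n^{(\varepsilon-1)/2}$. Our conditions on $a$ allow us to choose $\varepsilon<a/2$ so that
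$$\sigma J^\beta/\sqrt s\to0,\qquad \sigma\sqrt s\to0. \tag{11}$$
For $\xi$ uniform on $\{\pm1\}^D$, let $z_\xi=D^{-1/2}\sum_{j,t}\xi_{jt}\phi_{jt}$. The law of $z_\xi(X)$ is symmetric, does not depend on $\xi$, and tends to $N(0,1)$. Define
$$h_0(z)=1+\tfrac12\sin z,\qquad c_n=\mathbb E[z_\xi h_0(z_\xi)]\to\tfrac12e^{-1/2},\qquad \omega(z)=(z-c_n)h_0(z).$$
Then $\mathbb E\omega(z_\xi)=0$.

Let $\tau_0=\min(\tau,1-\tau)$ and $z=z_\xi(X)$. Given $t\in\{0,\sigma\}$, generate an observation by one of two equally likely mechanisms.

- *Type A.* With probability $\tau_0h_0(z)$, $Y$ is uniform on $[-2,2]$. With probability $\tau-\tau_0h_0(z)/2$, $Y=-3$. Otherwise $Y=3$.
- *Type B.* With probability $\tau-t\tau_0\omega(z)/4$, $Y=-3$. Otherwise $Y=3$.

For $|y|\le2$,
$$\mathbb P(Y\le y\mid X)=\tau+\tfrac18\tau_0h_0(z)\{y-t(z-c_n)\}.$$
The quantile function is thus $t(z_\xi-c_n)$, with intercept $-tc_n$. Since $|z_\xi|\le C\sqrt s$, (11) shows that the probabilities are valid and that A1 and A2 hold.

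*The second moment.* Reveal $n$ independent observations of each type, which is more informative than the original sample. The type A data have the same law for both values of $t$. Their three outcome probabilities are bounded away from zero, so the posterior of $\xi$ given these data has density at most $C^n$ relative to the prior. For independent posterior draws $\xi,\xi'$, the conditional divergence of the type B data satisfies
$$1+\chi^2\le\mathbb E\exp\big(Cn\sigma^2\,|\mathbb E_X\,\omega(z_\xi)\omega(z_{\xi'})|\big).$$

The pair $(z_\xi,z_{\xi'})$ is a sum of $s$ independent centered vectors of size $O(s^{-1/2})$. It has unit variances and correlation $\rho=\xi^T\xi'/D$. The function $\omega$ and its first three derivatives grow at most linearly. Lindeberg replacement therefore lets us pass to a Gaussian pair with error $O(s^{-1/2})$.

For that pair, each mean of $\omega$ is $O(s^{-1/2})$, and the covariance is at most $C|\rho|$ in absolute value by the Hermite expansion. Consequently,
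$$|\mathbb E_X\,\omega(z_\xi)\omega(z_{\xi'})|\le C(|\rho|+s^{-1/2}).$$
By Hoeffding's inequality, the event $|\rho|>n^{-3\varepsilon/2}$ has prior probability at most $2\exp(-n^{1+\varepsilon}/2)$. Since $n\sigma^2=n^\varepsilon$,
$$1+\chi^2\le\exp\{Cn^\varepsilon(n^{-3\varepsilon/2}+s^{-1/2})\}+2C^{2n}\exp(Cn^\varepsilon-n^{1+\varepsilon}/2)\to1 .$$
The two mixtures are asymptotically indistinguishable, while their intercepts differ by $c_n\sigma$. Hence $\mathcal R_n(\mu)\ge cn^{-1/2+\varepsilon/2}$. □
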